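# The Long Run of Static Spectral Risk: Variance, Gini, and the Dimension of the Return Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that optimizes a static Spectral Risk Measure (SRM) has an intermediate risk preference at every later time. Moghimi and Ku (2025) showed how to compute it from return distributions. We ask what becomes of these preferences as time passes. We answer this for spectra with almost everywhere negative derivative, in finite discounted MDPs with a unique risk-neutral optimal policy and no riskless policy. Risk aversion at time $t$ has size $\gamma^{dt+o(t)}$, where $d$ is the Hausdorff dimension of the risk-neutral return distribution. Its shape approaches a stationary process that does not depend on the initial spectrum. The shape is that of a variance penalty if and only if $d=1$, and that of a Gini penalty when returns do not overlap. We also determine consequences for choices between actions of equal expected value. In one four-state MDP, late decisions favor the lower variance for every rational or transcendental $\gamma\in[1/2,1)$, and the higher variance for $\gamma=(\sqrt5-1)/2$.

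## 1. Introduction

A static risk measure evaluates the whole return from the initial state. The objective is easy to state, but it leaves open how the agent regards risk halfway through a trajectory. Moghimi and Ku (2025) address this within Distributional Reinforcement Learning. They use the decomposition of Pflug and Pichler (2016) to compute an intermediate SRM after each history, and follow it along a ten-step trajectory.

In a continuing task, it is natural to follow it further. Discounting shrinks the remaining stakes by the factor $\gamma^t$. For a smooth utility, this makes risk aversion decay like $\gamma^t$ and reduces it to a variance penalty. One might expect the same of an SRM.

However, the utility that supports an optimal SRM policy has derivative $\phi\circ F$, where $\phi$ is the risk spectrum and $F$ is the distribution function of the agent's own return. Even for smooth $\phi$, its curvature is a reweighted copy of the return distribution, which is often a fractal measure. Following the intermediate preferences amounts to magnifying this measure.

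We obtain the following results.

- **Rate and loss of memory.** Intermediate risk aversion decays as $\gamma^{dt+o(t)}$. Its normalized shape is asymptotically determined by the recent transitions, through a rule that does not involve $\phi$ (Theorem 5.1).
- **A phase transition.** The limit is a variance penalty exactly when $d=1$ (Theorem 5.2). For small integer rewards and rational $\gamma$, the threshold is $\gamma=e^{-H}$, where $H$ is the entropy rate of the rewards (Corollary 5.3).
- **Decisions.** In any finite MDP, the local density of the return bounds the number of departures from the variance rule. When rewards are well separated, late actions instead solve a Bellman equation with squared transition probabilities (Theorem 6.1). The arithmetic of $\gamma$ can reverse the agent's late decisions (Theorem 6.2).

## 2. Related Works

Bäuerle and Glauner (2021) solve the static SRM problem through concave utilities on an augmented state space. Moghimi and Ku (2025) give a distributional algorithm and the formula for intermediate preferences from which we start. The underlying decomposition evaluates policies correctly but cannot in general be used to optimize them (Hau et al., 2023; Godbout and Durand, 2025). We therefore derive all statements about decisions from the original objective.

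The closest long-run analysis that we know is that of Moghimi, Coache and Ku (2026). They use the drift of static risk preferences toward neutrality to approximate the distant future by a risk-neutral policy. Our results give the exact exponential rate of this drift for SRMs and describe the risk aversion that remains. For exponential utility, there are optimal policies that are ultimately stationary and rank actions by successive moments, beginning with mean and variance (Jaquette, 1973, 1976; see also Bäuerle et al., 2026). Theorem 4.1 adapts the first step of that argument. The second step can fail for SRMs.

Both of our limiting penalties have one-period counterparts. Variance prices risks with small stakes (Pratt, 1964), and a Gini-type moment prices risks with small probabilities under rank dependence (Eeckhoudt and Laeven, 2022). Background risk is also known to weaken aversion to small gambles (Barberis et al., 2006). A late decision has small stakes and small probability at once, and the policy itself generates the background.

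Bellemare et al. (2023) note that return distributions include fractal measures. Magnifications of such measures, called sceneries, are well studied. Hochman (2012) describes them through a two-sided stationary process in a setting without overlaps. Pyörälä (2021) and Bárány et al. (2023) prove convergence of their time averages in the presence of overlaps. We need convergence at individual times, which Lemma B.2 supplies. Lemma B.3 is a supermartingale form of the local entropy averages of Hochman and Shmerkin (2012). These two lemmas are tools, and our contribution is the description of preferences and decisions.

## 3. Preliminary Studies

### 3.1 Spectral Risk Measures

Let $\phi:[0,1]\to[0,\infty)$ be left continuous and non-increasing, with integral one. For a bounded $Z\ge0$, the SRM (Acerbi, 2002) is

$$
\rho(Z)=\int_0^1F_Z^{-1}(u)\phi(u)\,du=\int_0^\infty g(1-F_Z(y))\,dy,\qquad g(s)=\int_{1-s}^1\phi(u)\,du. \tag{1}
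$$

Equivalently, $\rho=\int\operatorname{CVaR}_\alpha\,\mu(d\alpha)$, where $\phi(u)=\int_{[u,1]}\alpha^{-1}\mu(d\alpha)$.

Throughout, $\phi$ is **strict**, meaning that $\phi'<0$ almost everywhere. The exponential spectra and the dual power spectra with exponent above one are strict.

We write $\Gamma(Z)=\frac12\mathbb E|Z-\tilde Z|$ for the Gini deviation, where $\tilde Z$ is an independent copy of $Z$. We also write $B(z,\delta)=[z-\delta,z+\delta]$.

### 3.2 Markov Decision Process

States and actions are finite. The kernel $p(r,x'\mid x,a)$ has finite support, with rewards in $[0,R_{\max}]$. Let $\gamma\in(0,1)$ and $L=R_{\max}/(1-\gamma)$. Define

$$
S_t=\sum_{k<t}\gamma^kR_k,\qquad G_t=\sum_{k\ge0}\gamma^kR_{t+k},\qquad G=S_t+\gamma^tG_t .
$$

The **windows** $W_t=S_t+\gamma^t[0,L]$ are nested and shrink to $G$. The distribution function $F_{G_t}$ and the moments of $G_t$ are always conditional on the history at time $t$.

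Policies are deterministic and history dependent. They form a compact space in the product topology, on which the return distribution is weakly continuous. Hence a policy maximizing $\rho(G)$ exists. We fix any such policy $\pi$, and write $\nu$ and $F$ for the law and distribution function of its return.

The risk-neutral optimal value is $v(x)$. The set of risk-neutral optimal actions at $x$ is $\mathcal A^*(x)$.

### 3.3 Dimension of Return Distributions

A **risky chain** is a closed irreducible class of a stationary policy on which the return is not deterministic. For a state $x$ in this class, let $\nu_x$ be the return distribution. Denote its distribution function by $F_x$, its mean by $\bar z_x$, and the convex hull of its support by $I_x$.

By Lemma B.1, each $\nu_x$ has no atoms, and there is one number $d\in(0,1]$ such that

$$
\lim_{\delta\to0}\frac{\log\nu_x(B(z,\delta))}{\log\delta}=d\qquad\text{for every $x$ and $\nu_x$-almost every $z$.}
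$$

We call $d$ the **dimension** of the chain. It is the Hausdorff dimension of each $\nu_x$.

### 3.4 Decomposition of Spectral Risk Measures

When $G_t$ has no atoms, Theorem 5.1 of Moghimi and Ku (2025) gives the intermediate risk measure as

$$
\rho_t=\frac1{\xi_t}\int\operatorname{CVaR}_{\alpha\xi_t^\alpha}\,\xi_t^\alpha\,\mu(d\alpha),\qquad
\alpha\xi_t^\alpha=F_{G_t}\!\left(\frac{F^{-1}(\alpha)-S_t}{\gamma^t}\right), \tag{2}
$$

where $\xi_t=\int\xi_t^\alpha\,\mu(d\alpha)$. Appendix A checks that $\rho_t$ has the spectrum

$$
\phi_t(u)=\frac1{\xi_t}\,\phi\Big(F\big(S_t+\gamma^tF_{G_t}^{-1}(u)\big)\Big),\qquad 0<u<1. \tag{3}
$$

## 4. The Model

Our subject is trajectories on which risk persists. Let $\mathcal N$ be the event that $G$ is not an atom of $\nu$. Outside $\mathcal N$, the conditional probability of the final return tends to one.

Call a history **settled** if it has positive probability, ends in a risky chain, and $\pi$ follows that chain's stationary policy almost surely afterward. The next theorem shows that this is the usual situation. Its proof is in Appendix A.

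**Theorem 4.1.** *There is a stopping time $T$, almost surely finite on $\mathcal N$, such that almost surely $A_t\in\mathcal A^*(X_t)$ for all $t\ge T$. If every $\mathcal A^*(x)$ is a singleton, almost every trajectory in $\mathcal N$ begins with a settled history. If no policy has a deterministic return from any state, then $\mathbb P(\mathcal N)=1$.*

We separate the intermediate spectrum into a **size** and a **shape**:

$$
\kappa_t=\phi_t(0+)-\phi_t(1-),\qquad \psi_t=\frac{\phi_t-1}{\kappa_t}. \tag{4}
$$

Thus $\rho_t(Z)=\mathbb EZ+\kappa_t\int_0^1\psi_t(u)F_Z^{-1}(u)\,du$. Two shapes have familiar meanings:

$$
\psi^{\rm var}_x(u)=\frac{\bar z_x-F_x^{-1}(u)}{|I_x|},\qquad \psi^{\rm Gini}(u)=\frac12-u .
$$

The first charges the continuation return the penalty $\kappa_t\operatorname{Var}(G_t)/|I_{X_t}|$. The second charges any return $Z$ the penalty $\kappa_t\Gamma(Z)/2$.

## 5. Intermediate Risk Preferences in the Long Run

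Consider a path $\omega$ of $n$ transitions in a risky chain, from $x$ to $x'$, with discounted reward sum $s$. Magnify $\nu_x$ around the returns that begin with this path:

$$
\Lambda_\omega(E)=\frac{\nu_x(s+\gamma^nE)}{\nu_x(s+\gamma^nI_{x'})},\qquad
\Psi_\omega(u)=\int M_\omega\,d\nu_{x'}-M_\omega\big(F_{x'}^{-1}(u)\big). \tag{5}
$$

Here $M_\omega$ is the distribution function of $\Lambda_\omega$, shifted to vanish at $\min I_{x'}$. When $\omega$ consists of the last $n$ transitions before time $t$, we write $\Lambda_t^{(n)}$, $M_t^{(n)}$ and $\Psi_t^{(n)}$. None of these objects involves $\phi$.

In the next two theorems, probabilities are conditional on a settled history whose chain has dimension $d$. The norm is the supremum norm. The proofs are in Appendices C and D.

**Theorem 5.1.**

1. *Almost surely, $\kappa_t=\gamma^{dt+o(t)}$.*
2. *On the two-sided stationary chain, $\Psi_t^{(n)}$ converges uniformly as $n\to\infty$, almost surely. The limits $\Psi_t^\infty$ form a stationary ergodic process.*
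3. *For every $\varepsilon>0$,*
$$
\lim_{n\to\infty}\limsup_{t\to\infty}\mathbb P\big(\|\psi_t-\Psi_t^{(n)}\|>\varepsilon\big)=0 .
$$

An exponential agent and a dual power agent therefore develop the same shape of risk aversion in the same chain. The proof shows that the initial spectrum survives, to leading order, only in a time-independent factor of $\kappa_t$.

**Theorem 5.2.**

1. *If $d=1$, then $\|\psi_t-\psi^{\rm var}_{X_t}\|\to0$ in probability.*
2. *If $d<1$, the shape stays away from the variance shape:*
$$
\lim_{\varepsilon\to0}\limsup_{t\to\infty}\mathbb P\big(\|\psi_t-\psi^{\rm var}_{X_t}\|\le\varepsilon\big)=0 .
$$
3. *Suppose that, at every state of the chain, the intervals $r+\gamma I_{x'}$ of the possible outcomes $(r,x')$ have disjoint interiors. Then $\|\psi_t-\psi^{\rm Gini}\|\to0$ almost surely.*

The intuition is that an SRM ranks the agent's continuation among all trajectories, including those that did not occur. If no other trajectory lands nearby, the continuation is ranked only against itself, which gives the Gini deviation. If other trajectories fill the neighborhood evenly, rank is linear in return, which gives the variance. Part 1 requires only full dimension, so the return need not have a density.

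**Corollary 5.3.** *Suppose that rewards lie in $\{0,1,\dots,R\}$ and that $\gamma$ is rational with reduced denominator greater than $R$. Let $H$ be the entropy rate of the chain's reward sequence. Then*

$$
\kappa_t=\max\{\gamma,e^{-H}\}^{\,t+o(t)}\quad\text{almost surely,}
$$

*and the limiting shape is the variance shape if and only if $\gamma\ge e^{-H}$.*

For independent, identically distributed rewards, recent work determines $d$ without arithmetic hypotheses (OpenAI, 2026; see also Kittle and Kogler, 2026). Our proofs do not use it.

**Example 1 (rare failures).** Let $\gamma=0.99$. Each step pays $1$, except that independently with probability $q$ it pays $0$. For $q=1/500$, we have $H\approx0.0144$, which exceeds $\log(1/\gamma)\approx0.01005$. The limit is a variance penalty. For $q=1/1000$, we have $H\approx0.0079$ and $d\approx0.79$, so the limit is not a variance penalty. The transition thus occurs at a standard discount factor.

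**Example 2 (a fair coin).** Let the rewards be independent and uniform on $\{0,1\}$.

| Discount factor | Size $\kappa_t$ | Shape $\psi_t$ |
|---|---|---|
| $\gamma\le1/2$ | $2^{-t+o(t)}$ | tends to Gini |
| $\gamma>1/2$ and $d=1$ | $\gamma^{t+o(t)}$ | tends to variance |
| $\gamma>1/2$ and $d<1$ | $\gamma^{dt+o(t)}$ | has no limit in probability |

The second row contains every rational $\gamma>1/2$ by Corollary 5.3, and every transcendental one by Varjú (2019). The third contains $1/\beta$ for every Pisot number $\beta\in(1,2)$, including the golden ratio (Garsia, 1963). A Pisot number is a real algebraic integer greater than one whose other conjugates lie in the open unit disk. Appendix D proves the failure of convergence.

## 6. Late Decisions

We now allow ties in $\mathcal A^*(x)$, where vanishing risk aversion still decides the action. Put $Y_{x,a}=R+\gamma v(X')$, with $(R,X')\sim p(\cdot\mid x,a)$. Each of the following equations has a unique solution, by contraction:

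$$
w_{\rm var}(x)=\min_{a\in\mathcal A^*(x)}\Big\{\operatorname{Var}(Y_{x,a})+\gamma^2\sum_{r,x'}p(r,x'\mid x,a)\,w_{\rm var}(x')\Big\}, \tag{6}
$$

$$
w_{\rm Gini}(x)=\min_{a\in\mathcal A^*(x)}\Big\{\Gamma(Y_{x,a})+\gamma\sum_{r,x'}p(r,x'\mid x,a)^2\,w_{\rm Gini}(x')\Big\}. \tag{7}
$$

Call the minimizing actions **variance-optimal** and **Gini-optimal**, respectively. Equation (6) is the classical second step of moment optimality and squares the discount factor. Equation (7) squares the transition probabilities.

An MDP is **separated** if, for each $(x,a)$, the rewards of distinct possible outcomes differ by more than $\gamma L$.

**Theorem 6.1.** *The following statements hold almost surely on $\mathcal N$.*

1. *Let $N_n$ count the times $t<n$ at which $A_t$ is not variance-optimal. Then*
$$
N_n\le C\log^+\frac{\nu(B(G,\gamma^n))}{\gamma^n}+O(1).
$$
*Here $C$ depends only on the MDP, and the last term is random but bounded in $n$. In particular, $N_n=o(n)$ where $\nu$ has local dimension one, and $N_n$ is bounded if $\nu$ has a density.*
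2. *If the MDP is separated, $A_t$ is Gini-optimal for all large $t$.*

**Example 3.** There is one state and there are two actions. The first pays $3$ or $5$ with equal probabilities. The second pays $0,4,8$ with probabilities $\frac1{16},\frac78,\frac1{16}$. Both have mean $4$, and their variances are $1$ and $2$.

For $\gamma<1/5$, the MDP is separated and $\nu$ has no atoms. The costs in (7) of always playing the second action and always playing the first satisfy

$$
\frac{15/32}{1-99\gamma/128}<\frac{1/2}{1-\gamma/2}.
$$

For every strict spectrum, every optimal policy therefore ends by playing only the action with twice the variance. A risk-averse exponential utility ends with the other action.

The two behaviors can also occur at arbitrarily close discount factors.

**Theorem 6.2.** *Let $\beta\in(1,2)$ be a Pisot number. There is a four-state MDP, with a kernel independent of $\gamma$, whose only decision arises at a random time. The decision is between two three-point lotteries with equal means and unequal variances. Let $q_t$ be the probability of choosing the higher variance, given that the decision arises at time $t$. For every strict spectrum and every optimal policy,*

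$$
\lim_{t\to\infty}q_t=
\begin{cases}
0&\text{if $\gamma\in[1/2,1)$ is rational or transcendental,}\\
1&\text{if $\gamma=1/\beta$.}
\end{cases}
$$

The proofs are in Appendices E and F.

## 7. Conclusion

In the long run, the environment determines both the decay rate and the shape of a spectral agent's risk aversion. The mean–variance description is correct exactly when the return distribution has full dimension. Otherwise, a smooth spectrum can produce a lasting preference for higher variance.

Three limitations remain. i) The results concern continuing risk and strict spectra. For finite mixtures of CVaRs, $\phi\circ F$ is eventually constant on $W_t$ almost surely on $\mathcal N$, so no shape remains to describe. ii) We give no rate for the convergence of the shape, and a model with finitely many quantiles resolves only finitely many of the scales involved. iii) When actions are tied, returns overlap and the dimension is below one, Theorem 6.1 bounds the departures from the variance rule but does not identify the rule that replaces it.

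## Impact Statement

This work is theoretical. It indicates that the risk attitude observed late in a trajectory can reveal little about the spectrum an agent was given, which matters when such observations are used to audit it.

## Appendix A. Equation (3) and Proof of Theorem 4.1

Put $V=F(G)$. If $G$ is represented as $F^{-1}(U)$ with $U$ uniform, then $V=U$ whenever $G$ is not an atom. Hence the law of $V$ restricted to $\mathcal N$ is dominated by Lebesgue measure. Almost surely on $\mathcal N$, it follows that $0<V<1$, that $\phi(V)>0$, and that $\phi'(V)$ exists and is finite and negative.

**Equation (3).** The spectrum of (2) at $u$ is

$$
\xi_t^{-1}\int\mathbf 1\{u\le\alpha\xi_t^\alpha\}\,\alpha^{-1}\mu(d\alpha).
$$

With $y=S_t+\gamma^tF_{G_t}^{-1}(u)$, the condition in the indicator is $y\le F^{-1}(\alpha)$. It holds for $\alpha>F(y)$ and fails for $\alpha<F(y-)$. For uniform $u$, the law of $y$ has no atoms and is absolutely continuous with respect to $\nu$. So, for almost every $u$, we have $F(y-)=F(y)$, and this number is not an atom of $\mu$. The integral then equals $\phi(F(y))$.

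**An optimality condition.** Let $h(z)=\int_0^z\phi(F(y))\,dy$. The number $\phi(F(y))$ is a subgradient of the convex function $g$ at $1-F(y)$. By (1), every return $G'$ satisfies

$$
\rho(G')-\rho(G)\ge\mathbb Eh(G')-\mathbb Eh(G).
$$

Thus $\pi$ maximizes $\mathbb Eh$. Replace its continuation after one history of positive probability by any policy, with return $Z$. This gives

$$
\int_0^L\phi\big(F(S_t+\gamma^tz)\big)\big(F_Z(z)-F_{G_t}(z)\big)\,dz\ge0. \tag{8}
$$

**Proof of Theorem 4.1.** Let $Q$ be the risk-neutral optimal action value. Let $\Delta$ be the smallest positive value of $v(x)-Q(x,a)$, or $L$ if there is none. Put

$$
\overline\phi_t=\phi(F(S_t)),\qquad\underline\phi_t=\phi(F(S_t+\gamma^tL)).
$$

Let $T$ be the first time at which $\underline\phi_t>(1-\Delta/L)\overline\phi_t$. This inequality persists because the windows are nested. Almost surely on $\mathcal N$, both $\overline\phi_t$ and $\underline\phi_t$ tend to $\phi(V)>0$, so $T<\infty$.

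For $t\ge T$, apply (8) to a risk-neutral optimal continuation. It yields $\overline\phi_t\,\mathbb EG_t\ge\underline\phi_t\,v(X_t)$. Since $v\le L$,

$$
Q(X_t,A_t)\ge\mathbb EG_t>v(X_t)-\Delta .
$$

Hence $A_t\in\mathcal A^*(X_t)$.

If these actions are unique, the process after $T$ is a finite Markov chain and reaches a closed irreducible class. If the return there is deterministic, then $G$ is an atom. On $\mathcal N$, the class is therefore risky.

Finally, suppose that $\nu$ has an atom. By Lévy's zero–one law, there are a state $x$, policies $\pi_n$ starting at $x$, and numbers $z_n$ such that $\pi_n$ returns $z_n$ with probability tending to one. A subsequential limit of these policies has a deterministic return. ∎

## Appendix B. Three Lemmas on Return Distributions

**Lemma B.1.** *For a risky chain, there are $C,\theta>0$ such that $\nu_x(J)\le C|J|^\theta$ for every state $x$ and interval $J$. The dimension $d$ exists and lies in $(0,1]$.*

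*Proof.* By irreducibility, the return is random from every state. There are therefore $k$ and $\delta_0>0$ such that each state has two paths of length $k$ whose windows are more than $\delta_0$ apart. Let $c>0$ be a lower bound on their probabilities.

Let $m(\delta)$ be the supremum of $\nu_x(J)$ over all $x$ and all intervals of length $\delta$. An interval of length $\delta\le\delta_0$ misses one of the two windows, so $m(\delta)\le(1-c)\,m(\gamma^{-k}\delta)$. Iteration proves the first claim.

Feng and Hu (2009, Theorem 2.8) show that the projection of an ergodic measure under a finite conformal iterated function system has an almost everywhere constant local dimension. No separation is required. Apply this to the maps $z\mapsto r+\gamma z$ and the stationary reward sequence. The projection is a mixture of the $\nu_x$ with positive weights. By differentiation of measures, each $\nu_x$ has the same local dimension $d\le1$. The first claim gives $d\ge\theta$. ∎

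**Lemma B.2.** *On the two-sided stationary chain, the following holds almost surely. The functions $M_0^{(n)}$ converge locally uniformly to a continuous function $M_0^\infty$, and $G_0$ lies in the support of $\Lambda_0^\infty=dM_0^\infty$.*

*Proof.* Let $U$ be an independent standard normal variable, with density $\mathsf n$. Define

$$
Y_n=\gamma^{-n}G_{-n}-U,\qquad \mathcal G_n=\sigma\big(Y_n;\ X_{-k},\,k\ge n;\ R_{-k},\,k>n\big).
$$

Since $Y_{n+1}=Y_n+\gamma^{-n-1}R_{-n-1}$, these σ-fields decrease. By the Markov property, the conditional law of $U$ given $\mathcal G_n$ is its conditional law given $(X_{-n},Y_n)$. Apply Bayes' formula and translate the integration variable by $Y_n-Y_0=\sum_{k=1}^n\gamma^{-k}R_{-k}$. We obtain

$$
\mathbb E[f(U)\mid\mathcal G_n]=\frac1{c_n}\int f(z-Y_0)\,\mathsf n(z-Y_0)\,\Lambda_0^{(n)}(dz),
$$

where $c_n=\int\mathsf n(z-Y_0)\,\Lambda_0^{(n)}(dz)$.

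Let $P_\infty$ be the conditional law of $U$ given $\bigcap_n\mathcal G_n$. Apply reverse martingale convergence to a countable dense set of $f\in C_0(\mathbb R)$. Almost surely, $\Lambda_0^{(n)}/c_n$ converges vaguely to the measure $\tilde\Lambda$ given by

$$
\int f\,d\tilde\Lambda=\int\frac{f(u+Y_0)}{\mathsf n(u)}\,P_\infty(du).
$$

Almost surely $U\in\operatorname{supp}P_\infty$, and so $G_0=U+Y_0\in\operatorname{supp}\tilde\Lambda$.

We next exclude atoms. Let $\chi(z)$ be the distance from $z$ to the complement of $I_{X_0}$. Since $G_0$ is almost surely interior to $I_{X_0}$, we have $\int\chi\,d\tilde\Lambda>0$. Thus $\Lambda_0^{(n)}/\int\chi\,d\Lambda_0^{(n)}$ converges to a positive multiple of $\tilde\Lambda$. This sequence depends only on the path up to $X_0$. The countable set of atoms of $\tilde\Lambda$ is therefore determined by that path.

Given the path, $G_0$ has the atomless law $\nu_{X_0}$. So $G_0$ is almost surely not an atom of $\tilde\Lambda$, which means that $\mathbb P\big(P_\infty(\{U\})>0\big)=0$. This probability equals the expected total mass of the atoms of $P_\infty$. Hence $P_\infty$ and $\tilde\Lambda$ almost surely have no atoms.

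The masses of bounded intervals now converge. The lemma follows with $\Lambda_0^\infty=\tilde\Lambda/\tilde\Lambda(I_{X_0})$, because pointwise convergence of monotone functions to a continuous limit is locally uniform. ∎

Let $\lambda$ be a measure. Call an interval $[b,b+\ell]$ **$\varepsilon$-rough** for $\lambda$ if

$$
\sup_{0\le u\le1}\big|\lambda((b,b+u\ell])-u\,\lambda((b,b+\ell])\big|>\varepsilon\,\lambda((b,b+\ell]).
$$

**Lemma B.3.** *Let $\lambda$ be a compactly supported probability measure and let $0<\varepsilon\le1$. For $\lambda$-almost every $z$, the number of $t<n$ for which $z$ lies in an $\varepsilon$-rough interval of length $L\gamma^t$ is at most*

$$
C(\varepsilon,\gamma)\log^+\frac{\lambda(B(z,\gamma^n))}{\gamma^n}+O_z(1).
$$

*Proof.* Put $\eta=\varepsilon/72$ and choose $m$ with $2^{-m}\le\eta$. We use the dyadic grid and its translate by $1/3$. Call a cell of positive mass *bad* if the conditional masses of its $2^m$ equal subcells have total variation distance greater than $\eta$ from the uniform vector.

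*A rough interval lies in a bad cell.* For large $t$, let $k(t)\ge0$ be the largest integer with $2^{-k(t)}>3L\gamma^t$. The level-$k$ endpoints of the two grids are at least $2^{-k}/3$ apart. An interval $W$ of length $L\gamma^t$ therefore lies in a level-$k(t)$ cell $D$ of one grid, and $|W|\ge|D|/6$.

If $D$ has positive mass and is not bad, every interval $J\subset D$ satisfies

$$
\left|\frac{\lambda(J)}{\lambda(D)}-\frac{|J|}{|D|}\right|\le3\eta .
$$

The supremum in the definition of roughness is then at most $6\eta\lambda(D)=\varepsilon\lambda(D)/12$. The mass on the right of that definition is at least $(1/6-3\eta)\lambda(D)\ge\lambda(D)/12$. So $W$ is not rough.

*Counting bad cells.* Fix a grid and $j\in\{0,\dots,m-1\}$. Draw $z$ from $\lambda$, and let $D_i$ be its cell at level $j+im$. Let $b_i$ count the bad cells among $D_0,\dots,D_{i-1}$.

Probability vectors at total variation distance $\delta$ satisfy $\sum_l\sqrt{p_lq_l}\le\sqrt{1-\delta^2}\le e^{-\delta^2/2}$. It follows that

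$$
e^{\eta^2b_i/2}\sqrt{|D_i|/\lambda(D_i)}
$$

is a nonnegative supermartingale. It is almost surely bounded, so

$$
b_i\le\eta^{-2}\log\frac{\lambda(D_i)}{|D_i|}+O_z(1).
$$

Take the least $i$ with $|D_i|\le\gamma^n$. For large $n$, we have $D_i\subset B(z,\gamma^n)$ and $|D_i|>2^{-m}\gamma^n$. All but boundedly many of the levels $k(t)$ with $t<n$ are below $j+im$. Each level corresponds to at most $1+\log2/\log(1/\gamma)$ values of $t$. Summing over both grids and all $j$ finishes the proof. ∎

## Appendix C. Proof of Theorem 5.1

Condition on a settled history $w$ of length $\tau$. Let $\nu^w$ and $F^w$ be the conditional law and distribution function of $G$. For $t\ge\tau$, put

$$
J_t=S_t+\gamma^tI_{X_t},\qquad m_t=\nu^w(J_t),\qquad M_t=M_t^{(t-\tau)}.
$$

By (5), $F^w(S_t+\gamma^tz)=F^w(\min J_t)+m_tM_t(z)$.

**Lemma C.1.** *Almost surely there is $K\in(0,\infty)$ such that, uniformly for $z\in[0,L]$,*

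$$
\phi\big(F(S_t+\gamma^tz)\big)=\phi(V)-(K+o(1))\,m_t\big(M_t(z)-M_t(G_t)\big). \tag{9}
$$

*Proof.* Let $f=d\nu^w/d\nu$ and $\Theta(u)=\int_0^uf(F^{-1}(s))\,ds$. Then $F^w=\Theta\circ F$. Since $\nu^w$ has no atoms, $F$ is almost surely continuous at $G$, and $V$ has conditional density $\Theta'$. Almost surely, both $\Theta$ and $\phi$ are differentiable at $V$, with $\Theta'(V)>0>\phi'(V)$.

Put $K=-\phi'(V)/\Theta'(V)$. As $y\to G$, the two first-order expansions give

$$
\phi(F(y))-\phi(V)=-(K+o(1))\big(F^w(y)-F^w(G)\big).
$$

Take $y=S_t+\gamma^tz$. ∎

On $I_{X_t}$, the continuous function $M_t$ increases from $0$ to $1$. Insert (9) into (3) and use $\int\phi_t=1$. Since $m_t\to0$, we get $\xi_t\to\phi(V)$ and, almost surely,

$$
\kappa_t\sim\frac{K}{\phi(V)}\,m_t,\qquad\|\psi_t-\Psi_t^{(t-\tau)}\|\to0. \tag{10}
$$

**Part 1.** By Lemma B.1, the probability that $G_t$ is within $t^{-2/\theta}$ of an endpoint of $I_{X_t}$ is $O(t^{-2})$. By Borel–Cantelli, for all large $t$,

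$$
B(G,\gamma^tt^{-2/\theta})\subset J_t\subset B(G,L\gamma^t).
$$

The measure $\nu^w$ is an affine image of $\nu_{X_\tau}$, so its local dimension at $G$ is $d$. Hence $m_t=\gamma^{dt+o(t)}$, and (10) gives the claim.

**Part 2.** This follows from Lemma B.2. The limit is a fixed measurable function of the shifted stationary path, and that path is ergodic.

**Part 3.** The process after $\tau$ has the law of the stationary chain conditioned on its state at time $\tau$. We may therefore realize it on the two-sided space. The conditioning multiplies probabilities by at most a constant.

Under the stationary law, the distribution of $M_t^{(n)}-M_t^\infty$ does not depend on $t$. By Lemma B.2, this difference tends to zero on $[0,L]$ in probability as $n\to\infty$, uniformly in $t$. The same holds after conditioning. In particular, by (10),

$$
\sup_{[0,L]}|M_t-M_t^\infty|\to0,\qquad\|\psi_t-\Psi_t^\infty\|\to0\qquad\text{in probability.} \tag{11}
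$$

The triangle inequality proves Part 3. ∎

## Appendix D. Proof of Theorem 5.2 and Its Consequences

We keep the notation of Appendix C. Passing to the limit in (5) gives

$$
\Lambda_{t+1}^\infty(E)=\frac{\Lambda_t^\infty(R_t+\gamma E)}{\Lambda_t^\infty(R_t+\gamma I_{X_{t+1}})}. \tag{12}
$$

The denominator is positive, because its interval contains $G_t\in\operatorname{supp}\Lambda_t^\infty$ as an interior point.

**Lemma D.1.** *If $\Lambda_t^\infty(R_t+\gamma I_{X_{t+1}})\le\gamma|I_{X_{t+1}}|/|I_{X_t}|$ almost surely, then $d=1$.*

*Proof.* The right side equals $|J_{t+1}|/|J_t|$ and takes finitely many positive values. By (11), the left side differs from $m_{t+1}/m_t\le1$ by a quantity tending to zero in probability. Hence

$$
\log^+\frac{m_{t+1}/|J_{t+1}|}{m_t/|J_t|}
$$

is bounded and tends to zero in probability. Its Cesàro means tend to zero in $L^1$. Up to $o(1)$, these means bound $t^{-1}\log(m_t/|J_t|)$ from above. The latter tends to $(1-d)\log(1/\gamma)$ almost surely, so $d\ge1$. ∎

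**Part 1.** Suppose that $d=1$. By Lemma B.3 applied to $\nu^w$, the times at which $W_t$ is $\varepsilon$-rough have frequency zero almost surely. Roughness of $W_t$ means that

$$
\sup_{z\in[0,L]}\left|\frac{M_t(z)-M_t(0)}{M_t(L)-M_t(0)}-\frac zL\right|>\varepsilon .
$$

This expression is Lipschitz in $M_t$, because its denominator is at least one. By (11) and the ergodic theorem, its value at $M_0^\infty$ is almost surely at most $2\varepsilon$. Since $\varepsilon$ is arbitrary,

$$
M_t^\infty(z)=\frac{z-\min I_{X_t}}{|I_{X_t}|}\qquad\text{on }[0,L]. \tag{13}
$$

Thus $\Psi_t^\infty=\psi^{\rm var}_{X_t}$, and (11) applies.

**Part 2.** Let $E_t$ be the event $\Psi_t^\infty=\psi^{\rm var}_{X_t}$. The quantiles of $\nu_{X_t}$ are dense in its support, and $M_t^\infty$ is continuous. Hence $E_t$ says exactly that $M_t^\infty$ is affine on that support.

We have $R_t+\gamma\operatorname{supp}\nu_{X_{t+1}}\subset\operatorname{supp}\nu_{X_t}$. By (12), $E_t\subset E_{t+1}$ up to a null set. Stationarity and ergodicity show that $E_0$ has stationary probability zero or one.

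On $E_t$, the hypothesis of Lemma D.1 holds with equality, since the endpoints of $R_t+\gamma I_{X_{t+1}}$ lie in the support of $\nu_{X_t}$. So $d<1$ forces $\mathbb P(E_0)=0$. The stationary probability that $\|\Psi_t^\infty-\psi^{\rm var}_{X_t}\|\le2\varepsilon$ then tends to zero with $\varepsilon$. Together with (11), this proves Part 2.

**Part 3.** By induction, the intervals $s+\gamma^nI_{x'}$ of distinct length-$n$ paths from one state have disjoint interiors. Their endpoints have no mass. So $\Lambda_\omega$ restricted to $I_{x'}$ equals $\nu_{x'}$, and $\Psi_\omega(u)=1/2-u$. Apply (10). ∎

**Proof of Corollary 5.3.** We use the following case of the theorem of Jordan and Rapaport (2021). Suppose that the discounted sums of distinct reward words of length $n$ always differ by at least $c^n$, for a fixed $c>0$. Then the discounted sum of any stationary ergodic reward sequence with entropy rate $H$ has dimension $\min\{1,H/\log(1/\gamma)\}$.

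Let $j>R$ be the denominator of $\gamma$. The difference of two such sums is the value at $\gamma$ of a nonzero integer polynomial, with degree below $n$ and coefficients at most $R$ in absolute value. The rational root theorem shows that this value is nonzero. Its absolute value is therefore at least $j^{-n}$. Now apply Theorems 5.1 and 5.2. ∎

**The last row of Example 2.** Let $\gamma>1/2$, so that the return has support $I=[0,1/(1-\gamma)]$. Suppose that $\psi_t$ converges in probability. By (11) and stationarity, $\Psi_1^\infty=\Psi_0^\infty$ almost surely. By ergodicity, this function is deterministic. Since the support is all of $I$, the restriction $\lambda$ of $\Lambda_0^\infty$ to $I$ is deterministic too.

Exchanging the two rewards reflects $I$, so $\lambda$ is symmetric. Put $b=\lambda(\gamma I)=\lambda(1+\gamma I)$. By (12), the interval of each length-$n$ path has $\lambda$-mass $b^n$. These intervals have length $\gamma^n|I|$ and cover $I$. A maximal disjoint subfamily has at least $\gamma^{-n}/3$ members, so $b^n\le3\gamma^n$ for all $n$. Thus $b\le\gamma$, and Lemma D.1 gives $d=1$. ∎

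## Appendix E. Proof of Theorem 6.1

Work on $\mathcal N$, at times $t\ge T$. Every policy that uses only actions in $\mathcal A^*$ has expected return $v(x)$ from $x$. This includes the continuation of $\pi$.

**Part 1.** By the law of total variance, the variance of such a policy is its cost in the control problem (6). Let $\Delta_2$ be the smallest positive action gap in (6). If there is none, Theorem 4.1 already proves the claim.

Suppose that $A_t$ is not variance-optimal. Let $Z$ be the return from $X_t$ of a stationary variance-optimal policy, and put $D=F_Z-F_{G_t}$. Then $|D|\le1$ and

$$
\int_0^LD(z)\,dz=0,\qquad\int_0^LzD(z)\,dz=\frac{\operatorname{Var}G_t-\operatorname{Var}Z}2\ge\frac{\Delta_2}2 .
$$

Put $n_t=F(S_t+\gamma^tL)-F(S_t)$. This is almost surely positive on $\mathcal N$, since otherwise the history would force $G=S_t$. Define

$$
\bar M_t(z)=\frac{F(S_t+\gamma^tz)-F(S_t)}{n_t}.
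$$

Differentiability of $\phi$ at $V$ gives, uniformly on $[0,L]$,

$$
\phi(F(S_t+\gamma^tz))=\phi(F(S_t))+\phi'(V)\,n_t\big(\bar M_t(z)+o(1)\big).
$$

Since $\phi'(V)<0$, inequality (8) implies

$$
o(1)\ge\int_0^L\bar M_t(z)D(z)\,dz\ge\frac{\Delta_2}{2L}-L\sup_{z\in[0,L]}\Big|\bar M_t(z)-\frac zL\Big| .
$$

At all sufficiently late such times, $W_t$ is therefore $\Delta_2/(4L^2)$-rough for $\nu$. Lemma B.3 proves the bound. If $\nu$ has a density, the ratio inside the logarithm is almost surely bounded, by Lebesgue's differentiation theorem.

**Part 2.** In a separated MDP, returns with different first outcomes lie in disjoint intervals. The expected absolute difference of two such returns is thus the absolute difference of their means. Condition two independent trajectories on their first outcomes. For a policy that uses only $\mathcal A^*$ and begins with action $a$ at $x$, this gives

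$$
\Gamma(Z)=\Gamma(Y_{x,a})+\gamma\sum_{r,x'}p(r,x'\mid x,a)^2\,\Gamma(Z_{r,x'}),
$$

where $Z_{r,x'}$ is the continuation return. Hence $\Gamma(Z)$ is the policy's cost in (7).

Distinct histories of length $t$ under $\pi$ have disjoint windows. The current history therefore has probability $p_t=\nu(W_t)$, which tends to zero on $\mathcal N$. Let $b_t$ be the mass above $W_t$. Replacing the continuation by one with return $Z$ changes (1) only through the term

$$
\gamma^t\int_0^Lg\big(b_t+p_t(1-F_Z(z))\big)\,dz .
$$

Since $V\in[1-b_t-p_t,\,1-b_t]$, we have, uniformly for $s\in[0,1]$,

$$
g(b_t+p_ts)=g(b_t)+\phi(1-b_t)\,p_ts+\tfrac12|\phi'(V)|\,p_t^2s^2+o(p_t^2).
$$

Also $\int_0^L(1-F_Z)=\mathbb EZ$ and $\int_0^L(1-F_Z)^2=\mathbb EZ-\Gamma(Z)$. Compare $\pi$ with a stationary Gini-optimal continuation, which has the same mean. Optimality of $\pi$ gives

$$
\Gamma(G_t)\le w_{\rm Gini}(X_t)+o(1).
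$$

Equation (7) has finitely many action gaps, so $A_t$ is eventually a minimizer. ∎

## Appendix F. Proof of Theorem 6.2

**Magnifications at $\gamma=1/\beta$.** Let $\nu_\beta$ be the return distribution of the fair coin at this discount factor. Its support is $I=[0,L_0]$, where $L_0=\beta/(\beta-1)$. It has no atoms, and it is singular with respect to Lebesgue measure (Erdős, 1939).

Expand $\nu_\beta$ over all reward words of length $n$. This shows that every $\Lambda_\omega$ is a nonnegative combination of translates of $\nu_\beta$ by numbers

$$
e=\sum_{j=1}^n\epsilon_j\beta^j,\qquad\epsilon_j\in\{-1,0,1\}.
$$

Only translates with $|e|\le L_0$ give mass to $I$. A classical argument shows that there are finitely many of these over all $n$: they are algebraic integers of $\mathbb Q(\beta)$, and the Pisot property bounds all their other conjugates uniformly.

There are consequently singular atomless probability measures $\lambda_1,\dots,\lambda_m$ on $I$ such that every $\Lambda_\omega$, restricted to $I$, is a convex combination of them.

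**The lotteries.** Let $k_0(z)=\max\{0,\min(z,L_0-z)\}$ and $c=\min_i\int k_0\,d\lambda_i>0$. By singularity, there is a point $z_0\in(0,L_0)$, different from $L_0/2$, with $\sum_i\lambda_i(B(z_0,\delta))=o(\delta)$.

Let $k_1$ be the symmetric tent function on $B(z_0,\delta)$ with Lebesgue integral $2\int k_0$. Its height is $O(1/\delta)$. For small $\delta$, we therefore have $\int k_1\,d\lambda_i<c$ for every $i$. The function $k=k_1-k_0$ then satisfies

$$
\int k(z)\,dz>0>\max_i\int k\,d\lambda_i. \tag{14}
$$

The distributional derivative $k''$ has three positive atoms and three negative atoms, all in $I$. Its mass and first moment vanish because $k$ has compact support. After multiplying $k$ by a positive constant, we can write $k''=\operatorname{Law}(Z')-\operatorname{Law}(Z)$. The lotteries $Z$ and $Z'$ have equal means, and

$$
\operatorname{Var}Z'-\operatorname{Var}Z=2\int k(z)\,dz>0 .
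$$

**The MDP.** The states are *start*, *run*, *choose* and *stop*.

- The initial state *start* pays a fair coin in $\{0,1\}$. Independently, it moves to *start*, *run* or *choose*, each with probability $1/3$.
- The state *run* is absorbing and pays independent fair coins.
- At *choose*, the agent selects the reward $Z$ or $Z'$ and moves to *stop*.
- The state *stop* is absorbing and pays zero.

Fix $\gamma$, a strict spectrum and an optimal policy, and define

$$
D_t(s)=\int_0^{L_0}\phi(F(s+\gamma^tz))\,k'(z)\,dz .
$$

Since $k'=F_{Z'}-F_Z$ almost everywhere, (8) shows that the policy chooses $Z$ when $D_t(S_t)>0$ and $Z'$ when $D_t(S_t)<0$.

Given $X_t=\textit{choose}$, the variable $S_t$ is the discounted sum of $t$ independent fair coins. It has the same law given $X_1=\textit{run}$. We may therefore compute the limiting sign of $D_t(S_t)$ on the two histories that enter *run* at time one. Both are settled.

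By (11), $M_t(L)-M_t(0)$ is bounded in probability. Equation (9) and integration by parts give

$$
D_t(S_t)=Km_t\left(\int k\,dM_t+o_{\mathbb P}(1)\right).
$$

If $\gamma\in[1/2,1)$ is rational or transcendental, then $d=1$, by the proof of Corollary 5.3 and by Varjú (2019), respectively. Since $[0,L_0]\subset[0,L]$, equations (11) and (13) show that

$$
\int k\,dM_t\to(1-\gamma)\int k(z)\,dz>0\qquad\text{in probability.}
$$

Hence $q_t\to0$.

If $\gamma=1/\beta$, then (14) gives $\int k\,dM_t\le\max_i\int k\,d\lambda_i<0$ for every $t$. Hence $q_t\to1$. ∎
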